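# Bounds on Error for RBF Machines from the Signs of the Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in a fixed dimension, a decision rule built from the Gaussian RBF kernel generalizes as soon as its multipliers $\alpha_i$ are nonnegative. No condition is needed on the margin, the norm, the number of support vectors or the training algorithm. The capacity of the set of all such rules is controlled by a new quantity, the oscillation of the training set. For any input density and noise-free labels, the test error tends to zero uniformly over all such rules that separate the data. With Bayes error $p^*$, it is asymptotically at most $c_d\,p^*\log(e/p^*)$. An adversary who sees the $\ell$ training points and inserts $k$ arbitrary ones adds only $O(k\log \ell/\ell)$ to the bound.

## 1 Introduction

Bounds on the error of support vector machines (SVM) usually depend on the margin $\rho$ (Vapnik, 1998), and their sharp form is now known (Bousquet et al., 2020; Hanneke and Kontorovich, 2026). Vapnik and Chapelle (2000) argued that a finer geometry is at work. Their bound uses the span of the support vectors, which is defined through the constraints $\alpha_i\ge0$, but it still contains the factor $1/\rho^2$.

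For the RBF kernel this factor is often enormous. Two close points with opposite labels make it arbitrarily large. Under label noise in dimension $d$ it is at least $\exp(c\,\ell^{1/d})$, as shown by Belkin et al. (2018), who asked for a theory that does not rest on norms. Consistency is known for the optimal hyperplane when the classes are at a positive distance, and otherwise for soft margin machines with suitable parameters (Steinwart, 2001; Steinwart and Scovel, 2007). Least squares interpolation with the same kernel is predicted to overfit catastrophically (Medvedev et al., 2024).

In this paper we prove that the constraints $\alpha_i\ge 0$ alone are enough. The bounds hold simultaneously for *all* nonnegative multipliers and all thresholds, although there are $\ell+1$ unbounded parameters and only $\ell$ examples.

Sign constraints are known to regularize some regression and mixture problems (Slawski and Hein, 2013; Polyanskiy and Wu, 2020). The closest classical fact is the variation diminishing property (Karlin, 1968): on the line, a combination of Gaussians has no more sign changes than its coefficients. Our results replace this property in any dimension.

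## 2 Admissible Decision Rules

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)$ be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$, and let $\mu$ be the law of $X$. The width of the kernel is arbitrary but fixed, so after rescaling

$$K(x,x')=e^{-|x-x'|^2/2}.$$

We call a decision rule *admissible* if it has the form

$$f(x)=\sum_i \alpha_i y_i K(x_i,x)+b,\qquad \alpha_i\ge0,\quad b\in\mathbb R .$$

The SVM is admissible for every $C\le\infty$, however $C$ is selected. So is every iterate of a dual solver, of the kernel perceptron, and of gradient descent from zero in feature space on a decreasing loss of $yf(x)$.

The test error and the training error of $f$ are

$$p(f)=\Pr\{Yf(X)\le0\},\qquad \hat p(f)=\tfrac1\ell\,\mathrm{Card}\{i\le \ell: y_if(x_i)\le0\}.$$

We sometimes enlarge the training set by $k$ *inserted* points, with arbitrary positions and labels. Admissible rules may then use these points too, but $\hat p$ always refers to the $\ell$ original ones.

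## 3 Oscillation of the Training Set

Fix a cube $Q$ of side $R\ge1$. By translation we take $Q=[0,R]^d$. Fix a measurable set $\Omega\subset Q$ and constants $A$ and $0<\theta\le1$ such that

$$\mu(\Omega\cap B)\le A\,r^{d-1+\theta}\quad\text{for every cube $B$ of side $r$.}\tag{1}$$

If $\mu$ has a density, we can take $\theta=1$ and let $\Omega$ be the part of $Q$ where the density is at most $A$. Nothing is assumed outside $\Omega$.

The *oscillation* of the training set is

$$\omega=\min_{P\neq0}\Big[(\deg P)^d+\mathrm{Card}\{i:\ x_i\notin\Omega\ \text{ or }\ y_iP(x_i)<0\}\Big],$$

where $P$ ranges over polynomials. Always $\omega\le\ell$. The oscillation does not depend on how closely the two classes approach each other.

**Lemma 1.** *Given $k\ge0$ inserted points, there is a nonzero polynomial $h$ of degree at most $3d(\omega+k)^{1/d}$ with $y_ih(x_i)\ge0$ for all $i$. It vanishes at the inserted points and at the training points outside $\Omega$.*

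*Proof.* Let $P$ attain $\omega$. Consider the $n\le\omega+k$ points that are inserted or are counted in the definition of $\omega$. Let $t$ be the least integer with $\binom{t+d}{d}>n$. Then $t\le(d!\,n)^{1/d}\le d\,n^{1/d}$. By counting dimensions, some nonzero polynomial $q$ of degree at most $t$ vanishes at these points. Take $h=Pq^2$. ∎

This is the usual first step of the polynomial method (Dvir, 2009).

## 4 The Bounds

Fix $0<a<1$ and put

$$N=\max(\omega,\lceil \ell^a\rceil).$$

Constants $c,c_1,\dots$ depend only on $d,\theta,a$. Constants $C$ may also depend on $A$ and $R$. Unnumbered constants may change from line to line. Throughout, $\ell$ exceeds a threshold that depends on these five parameters.

The key fact is that a rule with nonnegative multipliers cannot be too small on any small cube.

**Lemma 2.** *Let $m\ge m_0(d,R)$, and let $h$ be a polynomial of degree at most $m$ with $\max_Q|h|=1$. Let $f=b+\sum_i a_iK(x_i,\cdot)$ be a finite sum such that $a_ih(x_i)\ge0$ for all $i$, and $h(x_i)=0$ whenever $x_i\notin Q$. Put $\Theta=\sum_i a_ih(x_i)$. Then every cube $B\subset Q$ of side $\delta\le1$ satisfies*

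$$\max_B|f|\ \ge\ \Theta\,(\delta/m)^{7m}.$$

The proof is in the Appendix. The terms with $h(x_i)=0$ may have coefficients of any size. No upper bound on $f$ is used, and this is why the margin will not appear.

We shall compare admissible rules with the class $\mathcal F(n,M)$ of functions

$$u(x)=b+e^{-|x|^2/2}\Big(P(x)+\sum_{j=1}^n a_je^{\xi_j\cdot x}\Big),\qquad \deg P\le M,\quad a_j,b\in\mathbb R,\quad \xi_j\in\mathbb R^d .$$

Divide $Q$ into $J^d$ closed *cells* of side $\delta=R/J$, where $J=\lceil\ell^{(d+4)/\theta}\rceil$. A *pattern* marks each cell with $+$, $-$, $0$ or "?". A function *follows* the pattern if, on every cell not marked "?", its sign is constant and equal to the mark.

**Lemma 3.** *For $0\le n\le\ell$ and $1\le M\le\ell$ there is a set $\mathcal G(n,M)$ of at most $\ell^{c(n+M^d)}$ patterns, independent of the sample, such that every $u\in\mathcal F(n,M)$ follows one of them. In each of these patterns, the cells marked "?" meet $\Omega$ in a set of $\mu$-measure at most $\ell^{-2}/2$.*

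The proof is in the Appendix.

For a pair $\gamma\in\mathcal G(n,M)^2$, let $U_\gamma$ be the part of $\Omega$ covered by the cells marked "?" in either pattern. Then $\mu(U_\gamma)\le\ell^{-2}$. Suppose that $\eta\ge0$ and that $u-\eta$ and $u+\eta$ follow the two patterns of $\gamma$. Both functions have constant sign on each remaining cell. Therefore

$$\text{if no cell is contained in }\{|u|\le\eta\},\text{ then }\ \Omega\cap\{|u|\le\eta\}\subset U_\gamma.\tag{2}$$

A fixed $U_\gamma$ contains $s$ or more training points with probability at most $\binom{\ell}{s}\ell^{-2s}\le\ell^{-s}$. By the union bound, the following event has probability at least $1-\ell^{-2}$:

$$\text{for all } n,M,\gamma,\text{ the set }U_\gamma\text{ contains at most }c_1(n+M^d)\text{ training points.}\tag{3}$$

The next lemma reduces the $\ell+k+1$ parameters of an admissible rule to $O(N+k)$.

**Lemma 4.** *Suppose that (3) holds and that $N+k\le\ell/c$. Let $f\not\equiv0$ be admissible for the training set with $k$ inserted points. Then there are a subset $I$ of these $\ell+k$ points, a degree $M$ determined by $N+k$, a function $u\in\mathcal F(|I|,M)$ whose $\xi_j$ are the points of $I$, and a number $\eta\ge0$, such that*

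$$|I|+M^d\le c_2(N+k),\qquad |f-u|\le\eta\ \text{ on }Q,\qquad \Omega\cap\{|u|\le\eta\}\subset U_\gamma .$$

*Here $\gamma\in\mathcal G(|I|,M)^2$ is a pair followed by $u-\eta$ and $u+\eta$.*

The proof is in the Appendix. We can now prove the main theorem.

**Theorem 1.** *With probability at least $1-1/\ell$, every admissible rule $f$ satisfies*

$$p(f)\le\hat p(f)+\sqrt{\hat p(f)\,\mathcal E}+\mathcal E,\qquad \mathcal E=c\,\frac N\ell\log\frac{e\ell}{N}.\tag{4}$$

*Proof.* The bound is trivial if $f\equiv0$ or $N>\ell/c$. Otherwise we work on the event (3) and apply Lemma 4 with $k=0$. Let

$$B=\{(x,y): x\in\Omega,\ yu(x)+\eta<0\}.$$

The rule $f$ errs everywhere on $B$. Its other errors have $x\in U_\gamma$ or $x\notin\Omega$. At most $\omega$ training points lie outside $\Omega$, so Chernoff's bound gives $\mu(\Omega^c)\le cN/\ell$ with probability at least $1-\ell^{-2}$. Thus

$$p(f)\le\Pr(B)+cN/\ell .$$

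We use the relative deviation inequality (Vapnik, 1998). Take a class of events of VC dimension at most $V$ and a sample of size $\ell'\ge V$. The probability that some event of the class has probability $\pi$ and frequency $\nu$ with $\pi-\nu>\varepsilon\sqrt\pi$ is at most

$$4(2e\ell'/V)^Ve^{-\varepsilon^2\ell'/4}.$$

Fix a possible value of $N$ and a set of indices $I$ with $|I|\le c_2N$, and condition on the points of $I$. The functions $yu(x)+\eta$ then lie in a fixed linear space of dimension at most $cN$. Hence the events $B$ have VC dimension at most $cN$. Apply the inequality to the remaining $\ell'\ge\ell/2$ points, with $\varepsilon^2=c_3(N/\ell)\log(e\ell/N)$.

There are at most $(e\ell/N)^{cN}$ sets $I$. For $c_3$ large, the total probability of failure is therefore at most $\sum_{N\ge\ell^a}e^{-N}\le\ell^{-2}$. Outside this event,

$$\Pr(B)\le\nu+\varepsilon\sqrt\nu+\varepsilon^2,\qquad \nu\le\hat p(f)+2|I|/\ell .$$

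This proves (4). ∎

**Corollary 1.** *Suppose only that $X$ has a density, and let $p^*$ be the Bayes error. Put $\mathcal E^*=c_d\,p^*\log(e/p^*)$, where $c_d$ depends only on $d$, and $\mathcal E^*=0$ if $p^*=0$. For every $\varepsilon>0$, with probability tending to one, all admissible rules satisfy*

$$p(f)\le\hat p(f)+\sqrt{\hat p(f)\,\mathcal E^*}+\mathcal E^*+\varepsilon .$$

*Proof.* Take $\theta=1$ and $a=1/2$. Given $t>0$, choose $Q$ and $A$ so that $\mu(\Omega^c)\le t$. Polynomials are dense in $L^1(Q,\mu)$. Approximating the Bayes rule gives $P\ne0$ with $\Pr\{X\in Q,\ YP(X)<0\}\le p^*+t$. So $N/\ell\le p^*+3t$ with probability tending to one. The constant in (4) does not depend on $Q$ or $A$, and $s\log(e/s)$ is continuous and increasing on $[0,1]$. It remains to take $t$ small. ∎

Thus, on every noise-free problem with a density, any algorithm that returns a separating admissible rule is consistent. This includes the optimal hyperplane and the kernel perceptron. The classes may touch along a set of any shape, and the density and its support may be unbounded. The value $\mathcal E^*$ cannot be replaced by anything smaller than $p^*$, because the optimal hyperplane has $\hat p=0$.

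We turn to inserted points. They may be chosen after seeing the sample.

**Theorem 2.** *With probability at least $1-1/\ell$, the following holds for every $k$ and every choice of $k$ inserted points. All admissible rules satisfy (4) with*

$$\mathcal E=c\,\frac{(N+k)\log\ell}{\ell}.$$

*Proof.* As before, we may apply Lemma 4. The event

$$B_\gamma=\{(x,y):x\in\Omega\setminus U_\gamma,\ yu(x)+\eta<0\}$$

depends only on $\gamma$. Its frequency is at most $\hat p(f)$, and $p(f)\le\Pr(B_\gamma)+cN/\ell$.

By Chernoff's bound, a fixed event of probability $\pi$ has frequency below $\pi-\sqrt{2\pi t/\ell}$ with probability at most $e^{-t}$. Take $t=c(n+M^d)\log\ell$ and sum over $n$, $M$ and $\gamma\in\mathcal G(n,M)^2$. With probability at least $1-\ell^{-2}$ we obtain

$$\Pr(B_\gamma)\le\hat p(f)+\sqrt{2\hat p(f)t/\ell}+2t/\ell .$$

Since $n+M^d\le c_2(N+k)$, the theorem follows. ∎

The adversary may also delete, move or relabel $k$ training points, since deleting $x_i$ amounts to taking $\alpha_i=0$. A rule that separates the corrupted set has $\hat p(f)\le k/\ell$, so it still generalizes. By contrast, two inserted points can make the margin as small as one wishes.

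### Extension

For the SVM itself, the leave-one-out procedure removes the logarithms.

**Theorem 3.** *Let $k\ge0$ inserted points be fixed in advance, with no input carrying both labels. The optimal hyperplane trained on them and on $\ell-1$ random examples satisfies*

$$E\,p^{\ell-1}_{error}\le c\,\frac{EN+k}{\ell},$$

*provided that the enlarged training set is almost surely separable. In particular, $\limsup E\,p^{\ell}_{error}\le c_d\,p^*$ whenever $X$ has a density.*

*Proof.* If only one label is present, we take the corresponding constant rule, and there is no leave-one-out error. Otherwise let $f$ be the machine trained on all $\ell+k$ points. Removing a point with $y_if(x_i)>1$ does not change $f$. So every leave-one-out error is a zero of $f-1$ or of $f+1$.

Both functions are admissible and not identically zero. We may assume $N+k\le\ell/c$, since there are at most $\ell$ errors. On the event (3), Lemma 4 shows that the zeros of each function in $\Omega$ lie in a set $U_\gamma$. Hence at most $c(N+k)+\omega$ of the $\ell$ random examples are leave-one-out errors.

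Outside (3) we bound the number of errors by $\ell$. By symmetry, the expected fraction of errors equals $E\,p^{\ell-1}_{error}$ (Luntz and Brailovsky, 1969). The last statement follows as in Corollary 1. ∎

## 5 Counterexamples

None of the three hypotheses of Theorem 1 can be dropped.

**The signs of the multipliers.** Let $X$ have a density, and allow coefficients of either sign. The $\ell+1$ functions $1,K(x_1,\cdot),\dots,K(x_\ell,\cdot)$ are linearly independent, so some nonzero combination $u$ vanishes at all training points. Being analytic, $u$ is nonzero almost everywhere. One of $\pm u$ therefore errs with probability at least $1/2$. Adding a small multiple of an interpolant of the labels gives a separating rule whose error is at least $1/2-\varepsilon$.

**The kernel.** Take $K(x,x')=e^{-|x-x'|}$, with $X$ uniform on $[0,1]$ and $Y=1$, so that $\omega=0$. Let $g$ be the continuous function that equals $1$ at the training points, satisfies $g''=g$ elsewhere, and vanishes at infinity. Then $g<1$ away from the training points, and $g'$ jumps down at each of them. Hence $g=\sum\alpha_iK(x_i,\cdot)$ with $\alpha_i>0$. The rule $g-1+\varepsilon$ is admissible and has no training error. Its test error tends to $1$ as $\varepsilon\to0$.

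**The dimension of the distribution.** The exponent $d-1$ in (1) is critical.

**Proposition 1.** *Let $Y$ be uniform on $\{-1,1\}$, and let $T$ be independent of $Y$ and uniform on $[0,1]$. Put $X=(T,0)$ if $Y=1$ and $X=(T,1)$ otherwise. Then (1) holds with $\theta=0$, and $\omega\le1$. Yet, with probability tending to one, some admissible rule has $\hat p(f)=0$ and $p(f)\ge1/5$.*

The proof is in the Appendix.

## 6 Conclusion

For the RBF kernel and inputs with a density, the signs of the multipliers control generalization by themselves. The effective number of parameters is governed by the oscillation of the training set, whatever the margin and whatever the algorithm.

The constants grow rapidly with $d$, so these bounds complement margin bounds and do not replace them in high dimension. We do not know whether the factor $\log\ell$ in Theorem 2 is necessary.

## Appendix: proofs

We use one elementary fact about polynomials. Let $g$ have degree at most $m$, let $B=z_0+\delta[0,1]^d$, and write $g(z_0+\delta v)=\sum_\beta g_\beta v^\beta$. Then

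$$\sum_\beta|g_\beta|\le C^m\Big(\frac1{|B|}\int_Bg^2\Big)^{1/2}.\tag{5}$$

To see this, expand $g$ in products of orthonormal Legendre polynomials on $[0,1]$. The absolute values of the coefficients of the $j$th one sum to at most $12^j$, and there are at most $(m+1)^d$ products. In particular, $|g(z)|$ is at most the right side of (5) times $\max(1,|z-z_0|_\infty/\delta)^m$.

### Proof of Lemma 2

We find a differential operator that annihilates the uncontrolled terms and is positive on the others. Passing from a lower bound on a derivative to a lower bound on the function is the idea of van der Corput's lemma (see Carbery et al., 1999).

Let $s\in\{-1,1\}$ satisfy $sb=|b|$, and put

$$w(z)=(z_1/R)^{4m},\qquad \tilde h=h+\tfrac s2\,h^2w .$$

The polynomial $\tilde h$ has degree at most $6m$. By (5), the absolute values of its coefficients sum to at most $C^m$. On $Q$ it equals $h$ times a factor in $[1/2,3/2]$, and it vanishes wherever $h$ does. Hence

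$$a_i\tilde h(x_i)\ge a_ih(x_i)/2\quad\text{for all } i.$$

Let $F(x)=e^{|x|^2/2}f(x)$, and let $Z$ be a standard Gaussian vector. We have $\tilde h(\partial)e^{\xi\cdot x}=\tilde h(\xi)e^{\xi\cdot x}$ and $e^{|x|^2/2}=Ee^{Z\cdot x}$. Therefore

$$e^{-|x|^2/2}\,\tilde h(\partial)F(x)=b\,E\tilde h(x+Z)+\sum_i a_i\tilde h(x_i)K(x_i,x).\tag{6}$$

We claim that the first term on the right is nonnegative for $x\in Q$. It is at least

$$|b|\Big(\tfrac12E(h^2w)(x+Z)-E|h(x+Z)|\Big).$$

Applying (5) on $[0,1]^d$ gives

$$E|h(x+Z)|\le C^mE(1+R+|Z|)^m\le C^mm^{m/2}.$$

Now let $B'=\sqrt m\,e_1+[0,1]^d$. Since $\max_Q|h|=1$, applying (5) on $B'$ gives $\int_{B'}h^2\ge C^{-m}m^{-m}$. On $B'$ we have $w\ge m^{2m}R^{-4m}$, and the density of $x+Z$ is at least $C^{-m}$. So

$$E(h^2w)(x+Z)\ge C^{-m}m^m .$$

This proves the claim for $m\ge m_0$. From (6) we obtain

$$\tilde h(\partial)F\ge\tfrac12e^{-dR^2/2}\,\Theta\quad\text{on }Q.\tag{7}$$

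Write $B=z_0+\delta[0,1]^d$. Let $W$ have independent coordinates, each a sum of $6m$ independent uniform variables on $[0,\delta/(6m)]$. Then $z_0+W\in B$. Averaging a derivative over one of these variables turns it into a difference quotient. Hence, for $|\beta|\le6m$,

$$|E\,\partial^\beta F(z_0+W)|\le(12m/\delta)^{|\beta|}\max_B|F| .$$

Averaging (7) over $z_0+W$ gives

$$\Theta\le C^m(12m/\delta)^{6m}\max_B|f|\le(m/\delta)^{7m}\max_B|f|$$

for $m\ge m_0$. ∎

### Proof of Lemma 3

We use a chain of derivatives as in Thom's lemma and in the theory of fewnomials (Khovanskii, 1991). The counting step uses the substitution of Bartlett and Williamson (1996) for exponentials on a grid.

*A chain of operators.* Let $u\in\mathcal F(n,M)$. For each coordinate $r$, consider the following $D=M+2n+3$ operators, in this order:

- $\partial_r$, once;
- $\partial_r+x_r$, repeated $M+2$ times;
- $\partial_r+x_r-\xi_{jr}$, twice for each $j$.

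Here $x_r$ and $\xi_{jr}$ are coordinates. Let $L_{r,i}$ be the result of applying the first $i$ operators.

We have $L_{r,D}u=0$. Indeed,

$$\partial_ru=e^{-|x|^2/2}\Big(P_1+\sum_j\lambda_je^{\xi_j\cdot x}\Big),$$

with $\deg P_1\le M+1$ and each $\lambda_j$ affine, and $\partial_r+x_r-t$ acts on the bracket as $\partial_r-t$.

Let $\mathcal D(u)$ be the list of the functions $L_{1,i_1}\cdots L_{d,i_d}u$, with $0\le i_r\le D$. Operators in different coordinates commute. Fix all indices except $i_r$, and restrict to a line parallel to the $r$th axis. This gives functions $v_0,\dots,v_D$ with $v_D=0$ and

$$v_{i+1}=(w_iv_i)'/w_i$$

for some positive functions $w_i$. Downward induction on $i$ gives two facts.

(a) Each $v_i$ vanishes identically or has at most $D$ zeros. This follows from Rolle's theorem.

(b) If each $v_i$ has the same sign at the two ends of a segment, then each has constant sign on it. Indeed, once $v_{i+1}$ has constant sign, $w_iv_i$ is monotone.

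*The pattern of $u$.* Call a cell *regular* if each member of $\mathcal D(u)$ has the same sign at all its vertices. Every point of a face lies on an axis-parallel segment joining two faces of one dimension less. By (b) and induction on the dimension of the faces, all members of $\mathcal D(u)$ have constant sign on a regular cell. Mark each regular cell with the sign of $u$, and the other cells with "?". Then $u$ follows this pattern.

An irregular cell has an edge on which some member of $\mathcal D(u)$ has a zero without vanishing identically. By (a), there are at most $2^dd(J+1)^{d-1}(D+1)^{d+1}$ irregular cells. By (1), they meet $\Omega$ in a set of measure at most

$$C\ell^{d+1}J^{-\theta}\le C\ell^{-3}\le\ell^{-2}/2 .$$

*The number of patterns.* The pattern is determined by the signs of the members of $\mathcal D(u)$ at the vertices $x\in\delta\{0,\dots,J\}^d$. At a fixed vertex, each member is a polynomial of degree at most $\Delta=1+dJ+dD$ in the following variables: $b$, the coefficients of $P$, the $a_j$, the $\xi_{jr}$, and the numbers $e^{\delta\xi_{jr}}$. There are $v\le c(n+M^d)$ variables and $s=(J+1)^d(D+1)^d$ polynomials.

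A list of $s$ polynomials of degree at most $\Delta$ in $v$ real variables takes at most $(8e\Delta s)^v$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995). This number is at most $\ell^{c(n+M^d)}$. ∎

### Proof of Lemma 4

Let $m=\lceil3d(N+k)^{1/d}\rceil$, so that $\ell^{a/d}\le m\le\ell$. Take $h$ from Lemma 1, normalized by $\max_Q|h|=1$. Put

$$\tau=(\delta/m)^{7m}\ge\ell^{-cm},\qquad\Theta=\sum_i\alpha_i|h(x_i)|,$$

where the sum includes the inserted points. Let $I$ be the set of training and inserted points at which $|h|\le\tau$.

*The set $I$ is small.* By (5), the maximum of $|h|$ on each cell is at least $(\delta/C)^m>\tau$. The functions $e^{-|x|^2/2}(h\pm\tau)$ belong to $\mathcal F(0,m)$. The argument for (2) places $\Omega\cap\{|h|\le\tau\}$ in some $U_{\gamma'}$ with $\gamma'\in\mathcal G(0,m)^2$. By (3),

$$|I|\le k+\omega+c_1m^d\le c(N+k).$$

*The other terms have low degree.* The points outside $I$ lie in $Q$, and their multipliers sum to at most $\Theta/\tau$. In each of their terms, replace $e^{x_i\cdot x}$ by its Taylor polynomial of degree $M=c_4m$, where $c_4$ is an integer. (Such truncations are standard for the Gaussian kernel; see Belkin, 2018.) Keep the threshold and the terms in $I$ unchanged. The result is a function $u\in\mathcal F(|I|,M)$.

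For $x,x_i\in Q$ we have $0\le x_i\cdot x\le dR^2$ and $K(x_i,x)\le1$. Hence, on $Q$,

$$|f-u|\le\frac\Theta\tau\,\frac{(dR^2)^{M+1}}{(M+1)!}\le\frac\Theta\tau\,M^{-M/2}\le\frac\Theta\tau\,\ell^{-ac_4m/(2d)} .$$

For $c_4$ large this is at most $\eta=\Theta\tau/3$.

*No cell is contained in $\{|u|\le\eta\}$.* On such a cell we would have $|f|\le2\Theta\tau/3$, whereas Lemma 2 gives $\max|f|\ge\Theta\tau$ there. So $\Theta=0$ and $f$ vanishes on the cell. By analyticity $f\equiv0$, which was excluded. Now (2) completes the proof. ∎

### Proof of Proposition 1

Take $\Omega=Q=[0,1]^2$. A square of side $r$ has measure at most $r$, and a line separates the classes. This gives the first two claims.

Sort the training points by abscissa. Their labels are independent and uniform. We can therefore select abscissae $t_0<\dots<t_{2s}$ with labels $+,-,\dots,+$, where $s/\ell\to1/4$ in probability. The positive points cut $[0,1]$ into $(1/2+o(1))\ell$ gaps, so the $s$ longest gaps have total length at least $1/2-o(1)$. In the interior of each of these, choose an interval with nine tenths of its length.

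Some nonzero function

$$v(t)=\sum_{j=0}^{2s}a_je^{-(t-t_j)^2/2}$$

vanishes at the $2s$ endpoints of these intervals. By Descartes' rule for exponential sums, the number of zeros of $v$, counted with multiplicity, is at most the number of sign changes of $(a_j)$ (Karlin, 1968). So the $a_j$ alternate, the $2s$ zeros are simple, and there are no others. Normalize so that $a_0>0$ and $\sum|a_j|=1$. Then $v<0$ inside the chosen intervals and $v>0$ outside them.

Put $\lambda=e^{-1/2}$ and $b=0$. Give the selected points the multipliers $a_j$ for $j$ even and $|a_j|/\lambda$ for $j$ odd, and give all other points the multiplier $0$. Write $v=v_+-v_-$, separating the even and odd terms. Then

$$f(t,0)=v(t),\qquad f(t,1)=\lambda v_+(t)-v_-(t)/\lambda .$$

On $[0,1]$ we have $v_++v_-\ge\lambda$. Since $v$ has $2s$ zeros there, we also have

$$|v|\le\frac{\max|v^{(2s)}|}{(2s)!}\le\frac1{2^ss!}.$$

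Hence $v_+/v_-\to1$ uniformly, and $f(t,1)<0$ on $[0,1]$ for $s$ large. The rule $f$ therefore separates the training set, and

$$p(f)\ge\tfrac12\cdot\tfrac9{10}\cdot\big(\tfrac12-o(1)\big)>\tfrac15 .\qquad∎$$
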